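# When does volatility ambiguity reduce risky investment? Sharp bounds and a critical horizon under G-Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fei and Fei showed that a pessimistic investor with power utility invests less in the risky asset when volatility becomes more ambiguous. We determine when this holds for general preferences. We assume constant market coefficients, nonnegative interest and discount rates, and regular utilities whose relative risk aversion is bounded above and away from zero. We compute the exact infimum, over these utilities, of the elasticity of risky demand with respect to the worst-case squared Sharpe ratio. If utility comes from consumption alone or from terminal wealth alone, more volatility ambiguity never raises exposure. If it comes from both, there is an explicit critical horizon. A marginal increase in ambiguity lowers exposure for every pair of utilities if and only if this horizon is not exceeded. Drift ambiguity, in contrast, can raise investment at every horizon.

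**MR(2000) Subject Classification** 60H30; 93E20; 91G10

## §1 Introduction

An investor faces risk because returns are random, and ambiguity because their law is unknown. When volatility is ambiguous, the possible laws may be mutually singular, and Peng's G-Brownian motion [20] is the natural model (see also Epstein and Ji [9]). In this model Fei and Fei [10] obtained a two-fund theorem for general utilities of consumption and terminal wealth. From a power utility example they concluded that a more uncertain investor holds less of the risky asset. We ask whether this conclusion belongs to the model or only to the example.

First, static theory gives reasons for doubt. An increase in risk need not reduce risky demand (Rothschild and Stiglitz [21], Gollier [11]), and neither need an increase in ambiguity aversion (Gollier [12]). For smooth ambiguity with learning and power utilities, Guan, Guo and Xia [13] recently gave a sufficient condition for monotonicity and a numerical reversal.

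Second, the maxmin problem is known to reduce to Merton's problem with worst-case parameters; see Lin and Riedel [18], Biagini and Pınar [3], and [24]. Lin and Riedel deduce from their power utility formulas that drift and volatility ambiguity both reduce holdings [18, Propositions 3.5 and 3.6]. For other utilities the reduction does not settle the question. If $\lambda$ is the worst-case squared Sharpe ratio and $V$ is the value function, the expected excess return of the optimal portfolio is
$$M=\lambda\cdot(-V_x/V_{xx}).$$
Ambiguity lowers the first factor, but it also changes the second.

Third, the second factor has been studied mainly without consumption; see Borell [4], Xia [23], and Monin and Zariphopoulou [19]. The closest result we know is due to Källblad and Zariphopoulou [14, Proposition 6]. Without consumption, $-V_x/V_{xx}$ increases in $\lambda$ if terminal risk tolerance is convex, and decreases if it is concave. So the two factors can move in opposite directions.

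We allow consumption and make no assumption on the monotonicity or curvature of risk tolerance. With constant coefficients and nonnegative interest and discount rates, we compute the infimum of $\mathcal E=d\log M/d\log\lambda$ over the utilities of Definition 2.1.

| Utility comes from | Infimum of $\mathcal E$ | Can volatility ambiguity raise exposure? |
|---|---|---|
| terminal wealth only | $1/2$ | no |
| consumption only | $(1-C)/2>0$ | no |
| both | $(1-\Gamma^2)/2$ | at the margin, exactly when $T>T^*(\lambda)$ |

The constants $C$ and $\Gamma$ are given in (3.2), and $T^*$ is the horizon at which $\Gamma=1$. The lower bound in the first row is a form of the classical Aronson–Bénilan and Li–Yau estimates [1, 2, 17]. To our knowledge the other two rows are new. We prove them by writing $2\mathcal E-1$ as a covariance and establishing monotonicity and concavity properties of a time-truncated Gaussian kernel.

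Section 2 gives the model and the reduction. Section 3 proves the sharp bounds. Section 4 applies them to volatility and drift ambiguity, gives an example, and treats the optimistic investor. Section 5 concludes.

## §2 Preliminaries

Let $B$ be the coordinate process on the space of continuous paths $[0,T]\to\mathbb R^d$ starting at $0$. Prices follow
$$dS_0=rS_0\,dt,\qquad dS_k=S_k(\alpha_k\,dt+\gamma_k^\top dB),\quad k=1,\dots,d.$$
The coefficients are constant, the matrix $\gamma$ with rows $\gamma_k^\top$ is invertible, and $\theta:=\gamma^{-1}(\alpha-r\mathbf 1)\ne0$.

Let $\Sigma$ be a nonempty compact convex set of positive definite matrices. Let $\Theta\subset\mathbb R^d\setminus\{0\}$ be a compact convex set containing $\theta$. The set of priors $\mathcal P$ consists of all laws under which
$$B_t+\theta t=\int_0^t\theta_s\,ds+N_t,\qquad d\langle N\rangle_t=v_t\,dt,\qquad(\theta_t,v_t)\in\Theta\times\Sigma,$$
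where $N$ is a continuous martingale and $(\theta_t,v_t)$ is progressively measurable.

Our main case is $\Theta=\{\theta\}$. Then $B$ is a G-Brownian motion under $\hat{\mathbb E}=\sup_{P\in\mathcal P}E_P$ (see [7, 8]). We use the intersection of the $P$-augmented natural filtrations, and a version of $\langle B\rangle$ common to all priors [15].

**Definition 2.1** A function $U:(0,\infty)\to\mathbb R$ belongs to $\mathcal U$ if $U'$ is a decreasing bijection of $(0,\infty)$, the function $f(z):=(U')^{-1}(e^{-z})$ is $C^3$, and for some $L>0$,
$$f'\ge f/L,\qquad |f^{(j)}|\le Lf,\quad j=1,2,3.\tag{2.1}$$

Relative risk aversion at $f(z)$ equals $f(z)/f'(z)$. The class contains the logarithmic and power utilities, and $L$ may depend on $U$. We set $U(0)=U(0+)$.

**Assumption 2.2** The interest rate $r$ and the discount rate $\beta$ are nonnegative. The utilities $U_1,U_2$ belong to $\mathcal U\cup\{0\}$ and are not both zero.

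This assumption is in force unless stated otherwise. Let $f_l$ be the function associated with $U_l$, with $f_l=0$ if $U_l=0$.

**Problem 2.3** Given $x>0$, maximize
$$\inf_{P\in\mathcal P}E_P\Big[\int_0^Te^{-\beta t}U_1(c_t)\,dt+e^{-\beta T}U_2(X_T)\Big],$$
where
$$dX=(rX-c)\,dt+\Pi^\top\gamma(dB+\theta\,dt),\qquad X_0=x.\tag{2.2}$$
The consumption rate $c\ge0$ and the vector $\Pi$ of amounts invested are progressively measurable. They are admissible if, under each prior, $\int_0^T(|\Pi|^2+c)\,dt<\infty$ and $X\geq0$ almost surely, and the negative parts of the utilities are integrable.

For $\lambda>0$ put $m=r-\beta-\lambda/2$. With $\zeta$ standard normal, define
$$Q_sf(z)=e^{-rs}Ef(z+ms+\sqrt{\lambda s}\,\zeta),\qquad H(\tau,z)=\int_0^\tau Q_sf_1(z)\,ds+Q_\tau f_2(z).$$
By (2.1), each $f_l$ and its first three derivatives grow at most exponentially, so we may differentiate under these integrals. For $\tau>0$, the function $H(\tau,\cdot)$ also satisfies (2.1), and hence is an increasing bijection of $\mathbb R$ onto $(0,\infty)$. Define $z_0$, $M$ and $\mathcal E$ by
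$$H(T,z_0)=x,\qquad M(\lambda)=\lambda H_z(T,z_0),\qquad \mathcal E=\frac{\lambda M'(\lambda)}{M(\lambda)}.\tag{2.3}$$
The derivative is taken at fixed wealth $x$.

The following reduction is of a known type [3, 18], and uses the budget argument of [6, 16]. We include a proof for our class of utilities.

**Proposition 2.4** *Let $(\bar\theta,\bar\Lambda)$ minimize $\vartheta^\top\Lambda^{-1}\vartheta$ over $(\vartheta,\Lambda)\in\Theta\times\Sigma$. Let $\lambda$ be the minimum and $\bar P$ the prior with these constant coefficients. Problem 2.3 has a continuous optimal policy $(\hat\Pi,\hat c)$ with*
$$\hat\Pi_0=\frac{M(\lambda)}{\lambda}(\gamma^\top)^{-1}\bar\Lambda^{-1}\bar\theta.\tag{2.4}$$
*Every optimal policy agrees with it $dt\times\bar P$-almost everywhere.*

*Proof.* Put $w=\bar\Lambda^{-1}\bar\theta$ and $R_t=w^\top(B_t+\theta t)$. The first-order condition at the minimizer is
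$$2w^\top\vartheta-w^\top\Lambda w\ge\lambda,\qquad(\vartheta,\Lambda)\in\Theta\times\Sigma.\tag{2.5}$$
The function $\chi=H_{zz}/H_z$ is bounded and Lipschitz in $z$, uniformly in $\tau\in(0,T]$. Therefore
$$dZ=dR+m\,dt+\tfrac12\chi(T-t,Z)(\lambda\,dt-d\langle R\rangle),\qquad Z_0=z_0,$$
has a unique solution, constructed path by path. Under each prior, $\sup_t|Z_t|$ has all exponential moments. Set
$$\hat X_t=H(T-t,Z_t),\qquad\hat c_t=f_1(Z_t),\qquad\hat\Pi_t=H_z(T-t,Z_t)(\gamma^\top)^{-1}w.$$
Since $H_\tau=\frac\lambda2H_{zz}+mH_z-rH+f_1$, Itô's formula gives (2.2). The policy is admissible and satisfies (2.4).

Let $g_l=U_l\circ f_l$, so that $g_l'=e^{-z}f_l'$. Define
$$\tilde Q_sg(z)=e^{-\beta s}Eg(z+(m+\lambda)s+\sqrt{\lambda s}\,\zeta),\qquad\Psi(\tau,\cdot)=\int_0^\tau\tilde Q_sg_1\,ds+\tilde Q_\tau g_2.$$
Completing the square gives $\tilde Q_s(e^{-z}f)=e^{-z}Q_sf$. Hence
$$\Psi_z=e^{-z}H_z,\qquad\Psi_{zz}=(\chi-1)\Psi_z,\qquad\Psi_\tau=\tfrac\lambda2\Psi_{zz}+(m+\lambda)\Psi_z-\beta\Psi+g_1.$$
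Under any prior, the process $e^{-\beta t}\Psi(T-t,Z_t)+\int_0^te^{-\beta s}g_1(Z_s)\,ds$ therefore has drift
$$\tfrac12e^{-\beta t}\Psi_z\,(2w^\top\theta_t-w^\top v_tw-\lambda).$$
This is nonnegative by (2.5), and zero under $\bar P$. The stochastic integral is a martingale by the moment bound. So the policy has worst-case utility $\Psi(T,z_0)$, attained at $\bar P$.

Under $\bar P$, the process $p_t=e^{-\beta t+z_0-Z_t}$ satisfies $dp=-p(r\,dt+w^\top dN)$. For any admissible policy, $pX+\int pc\,dt$ is a nonnegative local martingale, so
$$E_{\bar P}\Big[\int_0^Tp_tc_t\,dt+p_TX_T\Big]\le x.$$
For $(\hat\Pi,\hat c)$ the left side is $H(T,z_0)=x$. Moreover,
$$U_l(y)\le g_l(z)+e^{-z}(y-f_l(z)),\qquad y\geq0,\tag{2.6}$$
with equality only at $y=f_l(z)$. Thus no policy earns more than $\Psi(T,z_0)$ under $\bar P$. Equality forces $c=\hat c$ and $X_T=\hat X_T$, and makes the local martingale a martingale. Then $X=\hat X$, and hence $\Pi=\hat\Pi$. ∎

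We compare holdings at time $0$. For the feedback rule at time $t$, replace $T$ by $T-t$.

## §3 Elasticity of risky demand

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
$$\omega=\frac{(r-\beta)^2}{\lambda}+r+\beta+\frac\lambda4,\qquad q=\sqrt{\omega T},\qquad\nu=\Big(r-\beta+\frac\lambda2\Big)\sqrt{\frac T\lambda}.\tag{3.1}$$
Then $q^2=\nu^2+2\beta T$. So $\varrho:=|\nu|/q$ lies in $[0,1]$, and it does not depend on $T$. Define
$$\begin{gathered}a_0=\frac q{2\Phi(q)-1},\qquad b_0=\frac{1-2a_0\phi(q)}{q^2},\\ C=|\nu|a_0b_0,\qquad\Delta=a_0+|\nu|(1-b_0),\qquad\Gamma=\frac\Delta4+\frac C\Delta.\end{gathered}\tag{3.2}$$

**Lemma 3.1** *The function $qa_0b_0$ increases strictly to $1$ as $q\to\infty$, so $C<1$. Also,*
$$\Gamma^2=\max_{0\le p\le1}\big\{pC+p(1-p)\Delta^2/4\big\},\tag{3.3}$$
*and the maximum is attained in $(0,1)$. As a function of $(q,\varrho)$, $\Gamma$ is strictly increasing in $q$ and nondecreasing in $\varrho$. It satisfies $\Gamma<1$ for $q\le1$ and $\Gamma>1$ for $q\ge4$.*

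*Proof.* We have
$$\frac1{a_0}=2\int_0^1\phi(qt)\,dt,\qquad b_0=\frac{\int_0^1t^2\phi(qt)\,dt}{\int_0^1\phi(qt)\,dt}.\tag{3.4}$$
Thus $a_0$ increases strictly in $q$, and $b_0$ decreases from $1/3$. With $D=2\Phi(q)-1$,
$$qa_0b_0=\frac{D-2q\phi(q)}{D^2},\qquad(qa_0b_0)'=\frac{2q^2\phi(q)(1-2b_0)}{D^2}>0.$$
This proves the first assertion.

Since $\Delta^2\ge4a_0|\nu|(1-b_0)\ge8C$, the vertex $p=\frac12+2C/\Delta^2$ of the parabola in (3.3) lies in $[\frac12,\frac34]$. The value there is $\Gamma^2$. The monotonicity of $\Gamma$ now follows from that of $C$ and $\Delta$.

If $q\le1$, then $a_0<3/2$, $\Delta<5/2$ and $C/\Delta\le|\nu|b_0\le1/3$, so $\Gamma<23/24$. Finally, $\Gamma\ge a_0/4>q/4$ for every $q$. ∎

**Definition 3.2** The *critical horizon* $T^*(\lambda)$ is the unique $T$ at which $\Gamma=1$.

By Lemma 3.1, $\Gamma\le1$ if and only if $T\le T^*(\lambda)$, and
$$1/\omega<T^*(\lambda)<16/\omega.\tag{3.5}$$

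Next we express the elasticity as a covariance. Put $\varsigma=\sqrt{\lambda T}$ and $\nu_0=\nu-\varsigma=m\sqrt{T/\lambda}$, and define
$$\rho(k,u)=\frac1{\sqrt{2\pi u}}\exp\Big(-\frac{k^2}{2u}-\frac{q^2u}2\Big),\qquad\psi_l(k)=e^{\nu_0k}f_l'(z_0+\varsigma k).$$
Let $(K,u)$ be a random point of $\mathbb R\times(0,1]$ with law proportional to
$$\rho(k,u)\big[T\psi_1(k)\,dk\,du+\psi_2(k)\,dk\,\delta_1(du)\big].\tag{3.6}$$
The event $u<1$ corresponds to consumption at date $Tu$, and $u=1$ to terminal wealth.

**Lemma 3.3** (Covariance formula) *With $\xi=K/u$ and $\eta=K+\nu(1-u)$,*
$$2\mathcal E-1=\operatorname{Cov}(\xi,\eta).$$

*Proof.* Since $q^2=\nu_0^2+2rT$, a change of variables gives
$$Q_{Tu}f_l'(z_0)=\int\rho(k,u)\psi_l(k)\,dk.$$
So the total mass of (3.6) is $H_z(T,z_0)$. Each $\psi_l$ grows at most exponentially, and $\int|k/u|\rho\,\psi_l\,dk=O(u^{-1/2})$. It follows that $\xi$, $\eta$ and $\xi\eta$ are integrable, and that $K$ has all moments.

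By Gaussian integration by parts, inserting the factor $k/u-\nu_0$ in the displayed integral gives $\varsigma Q_{Tu}f_l''$. Inserting $(k/u-\nu_0)^2-1/u$ gives $\varsigma^2Q_{Tu}f_l'''$. Also,
$$\lambda\,\partial_\lambda Q_{Tu}f=\tfrac12\varsigma^2u\,Q_{Tu}(f''-f').$$
Since $u(\xi-\nu_0-\varsigma)=\eta-\nu$, we obtain at $(T,z_0)$
$$\frac{H_{zz}}{H_z}=\frac{E[\xi-\nu_0]}\varsigma,\qquad\frac{\lambda H_\lambda}{H_z}=\frac\varsigma2E[\eta-\nu],\qquad\frac{\lambda H_{z\lambda}}{H_z}=\frac{E[(\xi-\nu_0)(\eta-\nu)]-1}2.$$
Implicit differentiation of (2.3) gives
$$\mathcal E=1+\frac{\lambda H_{z\lambda}}{H_z}-\frac{H_{zz}}{H_z}\cdot\frac{\lambda H_\lambda}{H_z}.$$
Substitution proves the formula. ∎

The utilities enter (3.6) only through functions of $k$. Hence the law of $u$, given $K$ and $u<1$, does not depend on them. We now study this law, allowing a small atom at $1$ for later use. For $k>0$ and $\epsilon\ge0$, put
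$$F(k)=\int_0^1\rho(k,u)\,du+2\epsilon\rho(k,1),\qquad\mu_k(du)=\frac{\rho(k,u)}{F(k)}\big(du+2\epsilon\,\delta_1(du)\big),$$
$$a(k)=\int\frac ku\,\mu_k(du),\qquad b(k)=\int u\,\mu_k(du).$$

**Lemma 3.4** *Let $q>0$ and $0\le\epsilon\le1/(1+q^2)$.*

(i) *On $(0,\infty)$ we have $a>k$, $0<b<1$, $0<a'<1$, and $0<b'=ab-k<1/q$.*

(ii) *If $\epsilon=0$, then $b''<0$, $a(0+)=a_0$ and $b(0+)=b_0$.*

*Proof.* Clearly $a>k$ and $0<b<1$. Differentiating, with $\epsilon$ fixed, gives
$$a=-F'/F,\qquad b=-q^{-1}\partial_q\log F,\qquad b'=\operatorname{Cov}_{\mu_k}(u,-k/u)=ab-k.$$

*Step 1: a second representation.* Let $F_0(k)=\int_0^1\rho(k,u)\,du$. Integrating $2\rho_u=\rho_{kk}-q^2\rho$ in $u$ gives
$$F_0''-q^2F_0=2\rho(k,1),\qquad k>0.\tag{3.7}$$
The function $2\int_0^\infty q^{-1}\sinh(qy)\rho(k+y,1)\,dy$ solves the same equation. Both solutions are $O(e^{-k^2/2})$ at infinity, so they coincide. Thus
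$$F(k)=2\rho(k,1)J(k),\qquad J(k)=\epsilon+\int_0^\infty\frac{\sinh(qy)}qe^{-ky-y^2/2}\,dy.\tag{3.8}$$
Let $Y\geq0$ have the law
$$J(k)^{-1}\Big[\epsilon\,\delta_0(dy)+\frac{\sinh(qy)}qe^{-ky-y^2/2}\,dy\Big].$$
Put $h(y)=(qy\coth(qy)-1)/q^2$, with $h(0)=0$. From (3.8),
$$a=k+EY,\qquad b=1-Eh(Y).$$
Differentiating in $k$ yields
$$a'=1-\operatorname{Var}Y,\qquad a''=E(Y-EY)^3,\qquad b'=\operatorname{Cov}(Y,h(Y)).\tag{3.9}$$
In particular $a'<1$.

*Step 2: $a'>0$.* We have $F''/F=a^2-a'$ and $\rho_{kk}(k,1)=(k^2-1)\rho(k,1)$. Hence (3.7) and (3.8) give
$$a^2-a'-q^2=W,\qquad W(k):=\frac{1+\epsilon(k^2-1-q^2)}{J(k)}.$$
By the bound on $\epsilon$, the numerator is positive and nondecreasing on $(0,\infty)$. Since $J'<0$, we get $W'>0$. Therefore
$$(F^2a')'=F^2(a''-2aa')=-F^2W'<0.$$
If $a'(k_0)\le0$, then $a$ decreases on $(k_0,\infty)$, which contradicts $a>k$. So $a'>0$, that is, $\operatorname{Var}Y<1$.

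*Step 3: the bounds on $b'$.* With $t=qy>0$,
$$q\,h'(y)=\frac{\sinh t\cosh t-t}{\sinh^2t}\in(0,1).$$
The upper bound is equivalent to $1-e^{-2t}<2t$. Let $\tilde Y$ be an independent copy of $Y$. Then $b'=\frac12E[(Y-\tilde Y)(h(Y)-h(\tilde Y))]$, so
$$0<b'\le q^{-1}\operatorname{Var}Y<1/q.$$
This proves (i). From now on let $\epsilon=0$.

*Step 4: $a''\ge0$.* We use a classical sign-change argument for skewness (cf. [22]). Let $p_Y$ be the density of $Y$, extended by zero, and let $\bar y=EY$. On $(0,\infty)$, the function $(\log p_Y)''=-1-q^2/\sinh^2(qy)$ is increasing. Hence
$$t\mapsto\log p_Y(\bar y+t)-\log p_Y(\bar y-t)$$
is convex on $[0,\bar y)$. It vanishes at $0$ and tends to $+\infty$ at $\bar y$.

It follows that, for some $t_0$, the difference $e(t)=p_Y(\bar y+t)-p_Y(\bar y-t)$ is nonpositive on $[0,t_0]$ and nonnegative on $[t_0,\infty)$. Since $\int_0^\infty te(t)\,dt=0$, (3.9) gives
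$$a''=\int_0^\infty t(t^2-t_0^2)e(t)\,dt\ge0.$$

*Step 5: $b''<0$.* Differentiating $b'=ab-k$ twice gives
$$(Fb'')'=F(b'''-ab'')=F(a''b+2a'b')>0.$$
Suppose $b''(k_0)\ge0$. Then $Fb''$ exceeds a positive constant on $[k_0+1,\infty)$. As $F$ is bounded, $b'\to\infty$, which contradicts (i).

*Step 6: the limits.* The substitution $u=t^2$ and (3.4) give $F(0+)=1/a_0$ and $b(0+)=b_0$. By (3.8) and an integration by parts,
$$-F'(0+)=2\phi(q)\int_0^\infty\cosh(qy)e^{-y^2/2}\,dy=1.$$
Thus $a(0+)=a_0$. ∎

We can now prove the main result.

**Theorem 3.5** (Sharp elasticity bounds) *Fix $r,\beta\ge0$ and $\lambda,T,x>0$. Then:*

(i) *the infimum of $\mathcal E$ over $U_1=0$, $U_2\in\mathcal U$ is $1/2$;*

(ii) *the infimum of $\mathcal E$ over $U_1\in\mathcal U$, $U_2=0$ is $(1-C)/2>0$;*

(iii) *the infimum of $\mathcal E$ over $U_1,U_2\in\mathcal U$ is $(1-\Gamma^2)/2$.*

*None of the infima is attained. In particular, $\mathcal E>0$ for all $U_1,U_2\in\mathcal U$ if and only if $T\le T^*(\lambda)$.*

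*Proof.* Take $\epsilon=0$ in Lemma 3.4, and let $p$ be the probability that $u<1$. Let $\bar\xi,\bar\eta$ be the conditional means of $\xi,\eta$ given $K$ and $\mathbf 1_{\{u<1\}}$.

*Lower bounds.* On $\{u=1\}$ we have $\bar\xi=\bar\eta=K$, and the conditional covariance is zero. On $\{u<1\}$,
$$\bar\xi=\operatorname{sgn}(K)\,a(|K|),\qquad\bar\eta=K+\nu(1-b(|K|)).\tag{3.10}$$
There the conditional covariance is
$$\nu\operatorname{sgn}(K)\,b'(|K|)\ge-|\nu|a_0b_0=-C,\tag{3.11}$$
because $b'$ decreases from $a_0b_0$.

Both functions in (3.10) are strictly increasing in $K\ne0$. For the first, use $a>0$ and $a'>0$. For the second, use $|\nu|b'<1$, which follows from $|\nu|\le q$. Moreover, $a(k)-k$ and $1-b(k)$ are positive and decreasing, so
$$|\bar\xi-\bar\eta|\le a_0+|\nu|(1-b_0)=\Delta.\tag{3.12}$$
Both conditional means differ from $K$ by a bounded amount, so they are square integrable.

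Take an independent copy, marked by a star. Then
$$\operatorname{Cov}(\bar\xi,\bar\eta)=\tfrac12E[(\bar\xi-\bar\xi^*)(\bar\eta-\bar\eta^*)].$$
If both copies have $u<1$, or both have $u=1$, the product is almost surely positive. The remaining event has probability $2p(1-p)$. If, say, $u<1=u^*$, then by (3.12) the product is
$$(\bar\xi-K^*)(\bar\eta-K^*)\ge-\tfrac14(\bar\xi-\bar\eta)^2\ge-\Delta^2/4.$$
The law of total covariance and Lemma 3.3 now give
$$2\mathcal E-1>-pC-p(1-p)\Delta^2/4.\tag{3.13}$$
We have $p=0$ in (i) and $p=1$ in (ii). For (iii), apply (3.3).

*Sharpness.* Fix $k_1\ne0$, $k_2\in\mathbb R$, $s_1,s_2>0$, and a smooth probability density $\varphi$ with compact support. For each utility that is required to be nonzero, define $f_l$ by
$$f_l(-\infty)=0,\qquad f_l'(y)=n^{-1}e^y+s_l\,n\,\varphi\big(n(y-\varsigma k_l)\big).$$
For fixed $n$, both $f_l$ and $f_l'$ lie between two positive multiples of $e^y$, and the next two derivatives are $O(e^y)$. So the relation $U_l'(f_l(y))=e^{-y}$ defines a utility in $\mathcal U$. Multiply $f_1$ and $f_2$ by a common constant so that $H(T,0)=x$. Then $z_0=0$, and this constant cancels in the law (3.6).

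Let $n\to\infty$. The terms $n^{-1}e^y$ contribute $O(1/n)$ to the unnormalized integrals of $1$, $\xi$, $\eta$ and $\xi\eta$. The other terms concentrate at $k_1$ and $k_2$, where the integrals over $u$ are continuous in $k$. Hence
$$2\mathcal E-1\longrightarrow p\,\nu\operatorname{sgn}(k_1)b'(|k_1|)+p(1-p)(\xi_1-k_2)(\eta_1-k_2),$$
where $\xi_1,\eta_1$ are the values of (3.10) at $k_1$, and $p$ is the limiting probability that $u<1$. In case (iii), the ratio $s_1/s_2$ can be chosen to give any $p\in(0,1)$.

Choose $k_2=(\xi_1+\eta_1)/2$, and let $k_1\to0$ with $\nu k_1\le0$, keeping $p$ fixed. Then (3.11) and (3.12) become equalities in the limit. So we approach the right side of (3.13), and (3.3) completes the proof. ∎

In the example of [10] the two utilities are equal. Such a link between them can remove the restriction on the horizon.

**Theorem 3.6** (Matched utilities) *Let $U_1\in\mathcal U$ and $U_2(y)=\ell\,U_1(y/\ell)$, where $0<\ell\le1/\omega$. Then $\mathcal E>0$ for all $T,x>0$. In particular, this holds if $U_1=U_2$ and $\omega\le1$.*

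*Proof.* If $q\le1$, use Lemma 3.1 and Theorem 3.5(iii). Suppose $q>1$. Since $f_2=\ell f_1$, the law of $u$ given $K$ alone is $\mu_{|K|}$, with
$$\epsilon=\frac\ell{2T}\le\frac1{2q^2}\le\frac1{1+q^2}.$$
The conditional means of $\xi$ and $\eta$ given $K$ have the form (3.10). By Lemma 3.4(i), both are increasing in $K$, so their covariance is nonnegative. The conditional covariance is $\nu\operatorname{sgn}(K)b'(|K|)>-1$. Thus $\operatorname{Cov}(\xi,\eta)>-1$, and Lemma 3.3 applies. ∎

**Remark 3.7** The assumption $\beta\ge0$ is needed for positivity in Theorem 3.5(ii). Let $r>0>\beta$. Then $\omega=m^2/\lambda+2r$ is still positive, but $\varrho>1$. Lemmas 3.3 and 3.4 and the sharpness construction do not use the sign of $\beta$, so $\inf\mathcal E\le(1-C)/2$. Since $C\to\varrho$ as $T\to\infty$, this is negative for long horizons.

## §4 Effect of ambiguity on the optimal portfolio policy

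First let $\Theta=\{\theta\}$. By (2.4), the expected excess return of the optimal portfolio is
$$\hat\Pi_0^\top(\alpha-r\mathbf 1)=M(\lambda),\qquad\lambda=\min_{\Lambda\in\Sigma}\theta^\top\Lambda^{-1}\theta.$$
We call this quantity the *exposure*. The ambiguity set used in [10] is
$$\Sigma=\{\Lambda:\underline\sigma^2I_d\le\Lambda\le\bar\sigma^2I_d\}.\tag{4.1}$$
For it, $\lambda=|\theta|^2/\bar\sigma^2$ and $\hat\Pi_0=M(\lambda)|\theta|^{-2}(\gamma^\top)^{-1}\theta$. Every individual holding is then a fixed multiple of the exposure.

**Theorem 4.1** (Volatility ambiguity) *Let Assumption 2.2 hold and $\Theta=\{\theta\}$. Let $\Sigma\subset\Sigma'$ be ambiguity sets with worst-case squared Sharpe ratios $\lambda>\lambda'$. The exposure is strictly smaller under $\Sigma'$ in each of the following cases:*

(i) *$U_1=0$ or $U_2=0$;*

(ii) *$T\le T^*(s)$ for all $s\in[\lambda',\lambda]$;*

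(iii) *$U_2(y)=\ell U_1(y/\ell)$ for some $\ell>0$, and $\ell\omega\le1$ at both $\lambda$ and $\lambda'$.*

*Conversely, let $T>T^*(\lambda)$ and $x>0$. There are $U_1,U_2\in\mathcal U$ for which the exposure is strictly larger under every $\Sigma'\supset\Sigma$ with $\lambda-\lambda'$ positive and small enough.*

*Proof.* In each of the three cases, Theorem 3.5 or Theorem 3.6 gives $M'>0$ on $[\lambda',\lambda]$. For (iii) we use that $\omega$ is convex in $\lambda$. If $T>T^*(\lambda)$, Theorem 3.5(iii) gives utilities with $M'(\lambda)<0$. ∎

If $\lambda'=\lambda$, the exposure is of course unchanged. We next ask for monotonicity at all levels of ambiguity at once.

**Corollary 4.2** *Let $r,\beta\geq0$, $\Theta=\{\theta\}$, and let $\Sigma$ be given by (4.1). Fix $\underline\sigma,T,x>0$. The map $\bar\sigma\mapsto|\hat\Pi_0|$ is decreasing on $[\underline\sigma,\infty)$ for all $U_1,U_2\in\mathcal U$ if and only if*
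$$\beta=r\qquad\text{and}\qquad T\le T^*(|\theta|^2/\underline\sigma^2).$$

*Proof.* By Theorem 4.1, the property holds exactly when $T\le T^*(\lambda)$ for every $\lambda\in(0,|\theta|^2/\underline\sigma^2]$. If $\beta\ne r$, then $\omega\to\infty$ as $\lambda\to0$, so $T^*(\lambda)\to0$ by (3.5). If $\beta=r$, both $q^2=(2r+\lambda/4)T$ and $\varrho^2=\lambda/(8r+\lambda)$ are nondecreasing in $\lambda$. By Lemma 3.1 so is $\Gamma$, and it suffices to test the largest $\lambda$. ∎

The following rounded values are obtained by solving $\Gamma=1$ numerically, with annual parameters.

| $r$ | $\beta$ | worst-case Sharpe ratio $\sqrt\lambda$ | $T^*$ in years |
|---|---|---|---|
| 0 | 0 | 0.4 | 68 |
| 0.02 | 0.04 | 0.4 | 60 |
| 0.05 | 0.01 | 0.2 | 28 |

The utilities used to prove sharpness have strongly peaked risk tolerance. At long horizons, a reversal also occurs for ordinary power utilities, and it can be arbitrarily large.

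**Example 4.3** Two CRRA utilities.

Let $U_l(y)=y^{1-\kappa_l}/(1-\kappa_l)$ with $\kappa_1>\kappa_2>1$. Then $f_l(z)=e^{z/\kappa_l}$ and $Q_sf_l=e^{-n_ls}f_l$, where
$$n_l(\lambda)=\frac\beta{\kappa_l}+\Big(1-\frac1{\kappa_l}\Big)\Big(r+\frac\lambda{2\kappa_l}\Big).$$
This rate is positive and strictly increasing in $\lambda$. Put $A=(1-e^{-n_1T})/n_1$ and $j=\kappa_1/\kappa_2$. Let $s=Ae^{z_0/\kappa_1}/x$ be the share of wealth that finances consumption. By (2.3),
$$\frac{1-s}{s^j}=A^{-j}x^{j-1}e^{-n_2T},\qquad M=\lambda x\Big(\frac s{\kappa_1}+\frac{1-s}{\kappa_2}\Big).$$
Fix $\lambda'<\lambda$ and $\bar n\in(n_2(\lambda'),n_2(\lambda))$, and take the wealth $x=e^{\bar nT/(j-1)}$. As $T\to\infty$, we have $s\to1$ at $\lambda$ and $s\to0$ at $\lambda'$. Therefore
$$\frac{M(\lambda')}{M(\lambda)}\longrightarrow\frac{\lambda'\kappa_1}{\lambda\kappa_2}.$$
So any given increase of $\bar\sigma$ multiplies the holdings by an arbitrarily large factor, for suitable exponents, horizon and wealth. Here ambiguity moves wealth from financing consumption to financing terminal wealth, for which the investor tolerates more risk.

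We now compare volatility ambiguity with drift ambiguity of the type studied by Chen and Epstein [5]. For a common power utility the two act in the same direction [10, 18]. For general utilities they need not.

**Theorem 4.4** (Drift ambiguity) *Let Assumption 2.2 hold, $\Sigma=\{I_d\}$ and $\Theta=\{\vartheta:|\vartheta-\theta|\le\delta\}$, where $0<\delta<|\theta|$. Fix any $T,x>0$.*

(i) *If $U_1=0$, then $\partial_\delta|\hat\Pi_0|<0$ for every $U_2\in\mathcal U$.*

(ii) *If $U_2=0$, then $\partial_\delta|\hat\Pi_0|>0$ for some $U_1\in\mathcal U$ if and only if $\beta\ne r+\frac12(|\theta|-\delta)^2$.*

*Proof.* Here $\sqrt\lambda=|\theta|-\delta$ and $\bar\theta=\sqrt\lambda\,\theta/|\theta|$. By (2.4), $|\hat\Pi_0|$ is a fixed multiple of $M(\lambda)/\sqrt\lambda$. So $\partial_\delta|\hat\Pi_0|$ has the sign of $\frac12-\mathcal E$. Apply Theorem 3.5(i) and (ii), noting that $C>0$ exactly when $\nu\ne0$. ∎

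Finally, consider the optimistic investor of [10], for whom the infimum over priors in Problem 2.3 is replaced by a supremum.

**Proposition 4.5** *Let Assumption 2.2 hold, $\Theta=\{\theta\}$ and $\lambda=\max_{\Lambda\in\Sigma}\theta^\top\Lambda^{-1}\theta$. The optimistic investor has an optimal policy with exposure $M(\lambda)$.*

*Proof.* Construct the policy of Proposition 2.4 with a maximizer in place of $\bar\Lambda$. It is admissible, and it earns $\Psi(T,z_0)$ under the corresponding constant prior.

Under an arbitrary prior, put $\lambda_t=\theta^\top v_t^{-1}\theta\le\lambda$ and
$$d\tilde Z=\theta^\top v_t^{-1}dB+(r-\beta+\lambda_t/2)\,dt,\qquad\tilde Z_0=z_0.$$
The budget inequality holds with $p_t=e^{-\beta t+z_0-\tilde Z_t}$. Let $\tilde g_l=g_l-e^{-z}f_l$ and $\tilde\Psi=\Psi-e^{-z}H$. By (2.6), every admissible policy has expected utility at most
$$e^{-z_0}x+E_P\Big[\int_0^Te^{-\beta t}\tilde g_1(\tilde Z_t)\,dt+e^{-\beta T}\tilde g_2(\tilde Z_T)\Big].$$
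The function $\tilde\Psi$ solves the equation for $\Psi$ with $\tilde g_l$ in place of $g_l$, and $\tilde\Psi_z+\tilde\Psi_{zz}=e^{-z}H_z$. Hence $e^{-\beta t}\tilde\Psi(T-t,\tilde Z_t)+\int_0^te^{-\beta s}\tilde g_1(\tilde Z_s)\,ds$ has drift
$$\tfrac12(\lambda_t-\lambda)e^{-\beta t-\tilde Z_t}H_z\le0.$$
It is a supermartingale, because $\sup_t|\tilde Z_t|$ has all exponential moments. So the expected utility is at most $e^{-z_0}x+\tilde\Psi(T,z_0)=\Psi(T,z_0)$. ∎

Enlarging $\Sigma$ can only raise the optimist's $\lambda$. Thus Theorems 3.5 and 3.6 also govern her exposure, with the direction of the effect reversed.

## §5 Conclusion

Firstly, under Assumption 2.2 and with constant coefficients, the conclusion that Fei and Fei drew from power utility holds for every utility in $\mathcal U$ when the investor values consumption alone or terminal wealth alone. For independently chosen utilities of both, it holds at the margin exactly up to the horizon $T^*(\lambda)$. For all such pairs and all levels of ambiguity at once, it also requires $\beta=r$.

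Secondly, the sharp bounds separate two kinds of ambiguity. Volatility ambiguity lowers exposure when $\mathcal E>0$, whereas the drift ambiguity of Theorem 4.4 requires $\mathcal E>1/2$. An investor who values only consumption always meets the first condition, but may fail the second. Theorem 3.5 involves only the parameter $\lambda$, so it also gives comparative statics in volatility and risk premium for the classical Merton problem.

Finally, the proofs use constant coefficients and exponential discounting, and the condition in Theorem 3.6 is only shown to be sufficient. We have not determined the critical horizon within narrower classes, such as utilities with decreasing absolute risk aversion.

## References

[1] D. G. Aronson, P. Bénilan, Régularité des solutions de l'équation des milieux poreux dans $\mathbb R^N$, *C. R. Acad. Sci. Paris* 288 (1979), 103–105.

[2] P. Bénilan, M. G. Crandall, Regularizing effects of homogeneous evolution equations, in *Contributions to Analysis and Geometry*, Johns Hopkins Univ. Press, 1981, 23–39.

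[3] S. Biagini, M. Ç. Pınar, The robust Merton problem of an ambiguity averse investor, *Math. Financ. Econ.* 11 (2017), 1–24.

[4] C. Borell, Monotonicity properties of optimal investment strategies for log-Brownian asset prices, *Math. Finance* 17 (2007), 143–153.

[5] Z. Chen, L. Epstein, Ambiguity, risk, and asset returns in continuous time, *Econometrica* 70 (2002), 1403–1443.

[6] J. C. Cox, C.-F. Huang, Optimal consumption and portfolio policies when asset prices follow a diffusion process, *J. Econom. Theory* 49 (1989), 33–83.

[7] L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, *Potential Anal.* 34 (2011), 139–161.

[8] Y. Dolinsky, M. Nutz, H. M. Soner, Weak approximation of G-expectations, *Stochastic Process. Appl.* 122 (2012), 664–675.

[9] L. Epstein, S. Ji, Ambiguous volatility and asset pricing in continuous time, *Rev. Financ. Stud.* 26 (2013), 1740–1786.

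[10] W. Fei, C. Fei, Optimal stochastic control and optimal consumption and portfolio with G-Brownian motion, arXiv preprint, September 2013.

[11] C. Gollier, The comparative statics of changes in risk revisited, *J. Econom. Theory* 66 (1995), 522–535.

[12] C. Gollier, Portfolio choices and asset prices: the comparative statics of ambiguity aversion, *Rev. Econom. Stud.* 78 (2011), 1329–1344.

[13] G. Guan, Z. Guo, J. Xia, Equilibrium portfolio selection for smooth ambiguity preferences with CRRA utilities, arXiv:2612.47724.

[14] S. Källblad, T. Zariphopoulou, On the Black's equation for the risk tolerance function, arXiv:1705.07472.

[15] R. L. Karandikar, On pathwise stochastic integration, *Stochastic Process. Appl.* 57 (1995), 11–18.

[16] I. Karatzas, J. P. Lehoczky, S. E. Shreve, Optimal portfolio and consumption decisions for a "small investor" on a finite horizon, *SIAM J. Control Optim.* 25 (1987), 1557–1586.

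[17] P. Li, S.-T. Yau, On the parabolic kernel of the Schrödinger operator, *Acta Math.* 156 (1986), 153–201.

[18] Q. Lin, F. Riedel, Optimal consumption and portfolio choice with ambiguity, arXiv:1401.1639.

[19] P. Monin, T. Zariphopoulou, On the optimal wealth process in a log-normal market: applications to risk management, *J. Financ. Eng.* 1 (2014).

[20] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*, Springer, 2019.

[21] M. Rothschild, J. E. Stiglitz, Increasing risk II: its economic consequences, *J. Econom. Theory* 3 (1971), 66–84.

[22] W. R. van Zwet, *Convex Transformations of Random Variables*, Mathematisch Centrum, Amsterdam, 1964.

[23] J. Xia, Risk aversion and portfolio selection in a continuous-time model, *SIAM J. Control Optim.* 49 (2011), 1916–1937.

[24] Robust stochastic optimization in diffusion markets, arXiv:2612.16151.
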